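\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\del}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Non-Separable Utilities under Perfect Price Discrimination:\\
An Elementary Proof for the Concave Case, and\\
Counterexamples for the Quasiconcave Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vazirani (2010) stated that, in a perfect price discrimination market with continuously
differentiable, non-satiated, quasiconcave utilities, an Eisenberg--Gale program yields equilibria,
has unique prices, and can be solved to any accuracy in polynomial time. In this generality the
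first two assertions are false, and so is the third unless P $=$ NP.

For concave utilities we prove all three, with the no-loss condition taken in the first-order form
that the original proof checks, and with accuracy measured by the duality gap. Existence and
uniqueness need only a transfer of goods between two participants and one tangent inequality.
Neither the KKT theorem nor a duality theorem is used.
\end{abstract}

\section{Introduction}

Market equilibria exist under very mild hypotheses \cite{AD}, but efficient algorithms for finding
them are known only for special utility functions. In Fisher's model, linear utilities are handled by
the convex program of Eisenberg and Gale \cite{EG}, while separable, piecewise-linear, concave
utilities already make the problem PPAD-hard \cite{CT,VY}. Goel and Vazirani \cite{GV} found that the
latter utilities become tractable once a price-discriminating middleman enters the market.

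Vazirani \cite{V} carried this model over to non-separable utilities. His main theorem
\cite[Theorem~3]{V} concerns continuously differentiable, non-satiated utilities that are concave
(Case~1) or merely quasiconcave (Case~2). It asserts that the optimal primal and dual solutions of the
Eisenberg--Gale program form an equilibrium, that the prices are unique, and that both solutions can be
approximated arbitrarily well in polynomial time. The argument rests on the KKT theorem, two lemmas
on buyers' rates, and the ellipsoid method. The purpose of this paper is to give a more elementary
proof.

\subsection{Price discrimination and our results}

{\em We do not prove the theorem at its stated strength, because at that strength it is false.}
Section~\ref{sec.ex} refutes each of its three assertions in Case~2, the last one assuming
P $\neq$ NP. What remains in that case is that an optimum satisfies the first-order
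conditions (Lemma~\ref{lem.transfer}).\footnote{Our comments refer to the arXiv text \cite{V}. We
recall a later journal version (SIAM J. Discrete Math., 2013) whose title says ``concave'' in place of
``quasiconcave''. We have not been able to consult it, and some of these defects may be known.}

For Case~1 we prove all three assertions, and also that every equilibrium arises from the program
(Theorem~\ref{thm.main}). Two points of the statement have to be made precise.
\begin{itemize}
\item
The requirement that the middleman make no loss appears in \cite{V} in two inequivalent forms. We use
the one that is verified in the proof there. With the other, the theorem fails even in Case~1
(Section~\ref{sec.box}).
\item
Accuracy refers to the primal and dual objective values, as is usual for the ellipsoid method, and the
logarithmic scale of each utility counts toward the input size. Approximating the prices
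coordinatewise needs a quantitative smoothness bound, and follows from one (Section~\ref{sec.dist}).
\end{itemize}

The simplification is as follows. We count the seller as a participant who values nothing, and price
each good at its highest marginal contribution to the objective. A transfer between two participants
then replaces the KKT theorem. Next, one inequality, saying that the bundle sold maximizes the
middleman's profit, shows that he makes no loss, that the buyers' rates are the right ones, and that
primal and dual values agree; uniqueness follows at once. This part of the proof cites no result, and
needs no prior argument that buyers' rates exist. For computation we use the ellipsoid method, as
\cite{V} does. Our treatment of that step is longer than the one in \cite{V}, which does not discuss
how the dual solution is obtained or the singularity of the logarithm.

The ingredients are classical. Pricing at the largest partial derivative goes back to \cite{EG} for
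linear utilities, and the transfer argument is often called Gibbs' lemma. The comparison of two rates in
Lemma~\ref{lem.rate} is the usual revealed-preference argument. The closest later work we know is that of
Nesterov and Shikhman \cite{NS}, who interpret the same program for concave utilities through prices of
utility, which correspond to reciprocals of rates. Inequality (\ref{eq.gale}) below says that each
bundle lies in the buyer's {\em Gale demand}; Garg, Tao and V\'egh \cite{GTV} study this notion, and
derive that property of optimal solutions from Lagrangian duality.

\section{The Market Model}
\label{sec.model}

A seller owns one unit of each of $g$ divisible goods. There are $n$ buyers, and buyer $i$ has a rational
amount $m_i>0$ of money and a utility function $f_i:\R_+^g\to\R_+$. Each $f_i$ is continuously
differentiable and {\em non-satiated}: for every $y$ there is a $z\ge y$ with $f_i(z)>f_i(y)$.
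In {\bf Case~1} the $f_i$ are concave. In {\bf Case~2} they are quasiconcave, i.e., their upper level
sets are convex. We write $\del_j$ for the derivative with respect to good $j$, $e_j$ for the $j$th unit
vector, and $\one$ for the all-ones vector. An allocation $x=(x_1,\ldots,x_n)\ge0$ is {\em feasible} if
$\sum_i x_i\le\one$.

A middleman pays the seller prices $p\ge 0$, and bills each buyer for utility: at {\em rate} $r>0$, she
pays one dollar for every $r$ units. Fix $p$, and drop the buyer's index. Following \cite{V}, put
\[
S(r)=\{y\ge0 \ :\ \del_jf(y)\le rp_j \text{ for all } j, \text{ with equality if } y_j>0\},
\qquad U(r)=\sup_{y\in S(r)}f(y),
\]
where $\sup\emptyset=-\infty$. The rate chosen by the buyer, $r^*$, is the largest $r$ with
$U(r)\ge mr$.

Let $x$ be feasible and $p\ge0$. Call $(x,p)$ {\em balanced} if there are rates $r_i>0$ meeting these
{\bf conditions:}
\begin{enumerate}
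\item If $p_j>0$ then $\sum_i x_{ij}=1$.
\item Every buyer is billed exactly her money: $f_i(x_i)=m_ir_i$.
\item Every buyer's bundle satisfies $x_i\in S_i(r_i)$.
\end{enumerate}
A balanced pair is an {\em equilibrium} if, in addition, $r_i=r_i^*$ for every $i$.

\subsection{Determining buyers' rates}

\begin{lemma}
\label{lem.rate}
Let $f$ be concave and $y\in S(r)$. Then
\begin{equation}
\label{eq.tangent}
\frac{f(z)-f(y)}{r}\ \le\ p\cdot(z-y)\qquad\text{for all } z\ge0 .
\end{equation}
If moreover $f(y)=mr$, then $r^*$ exists and equals $r$.
\end{lemma}

\begin{proof}
We have $f(z)-f(y)\le\nabla f(y)\cdot(z-y)\le rp\cdot(z-y)$. The second step holds term by term, because
$\del_jf(y)=rp_j$ unless $y_j=0$, and in that case $z_j-y_j\ge0$.

Suppose $f(y)=mr$, so that $U(r)\ge mr$. Let $s>r$ and $z\in S(s)$. Adding (\ref{eq.tangent}) to its
counterpart for $z$ and $s$ gives $(1/r-1/s)(f(z)-f(y))\le0$. Hence $U(s)\le f(y)<ms$.
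\end{proof}

Inequality (\ref{eq.tangent}) explains why Condition~3 protects the middleman in Case~1. His profit
$\pi(z)=f(z)/r-p\cdot z$ is largest at $y$, so he cannot gain by withholding any portion of $y$.
Since $\pi$ is concave, $\pi(ty)$ is nondecreasing for $0\le t\le1$. Thus, if he delivers the goods
gradually and in proportion, no installment is sold at a loss.

We will also use a simple property of a nonnegative concave function $f$ on $\R_+^g$:
\begin{equation}
\label{eq.scale}
z\ge\lambda y,\quad 0<\lambda\le1\qquad\Longrightarrow\qquad f(z)\ge\lambda f(y).
\end{equation}
For $\lambda<1$, write $z=\lambda y+(1-\lambda)w$ with $w\ge0$; for $\lambda=1$, take a limit.
So a Case~1 utility is nondecreasing and, not being identically zero, is positive on strictly positive
bundles.

\section{The Convex/Nonlinear Program}
\label{sec.program}

Let $\phi_i=m_i\log f_i$, with $\log0=-\infty$. The program is
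\begin{equation}
\label{CP}
\text{maximize}\quad F(x)=\sum_i\phi_i(x_i)\quad\text{over feasible allocations } x.
\end{equation}
Its optimum, $\OPT$, is attained because $e^F$ is continuous. In Case~1 it is finite, as the equal
division shows. The dual problem is to minimize over $q\ge0$ the function
\[
D(q)=\sup_{z\ge0}L(z,q),\qquad\text{where}\quad L(z,q)=F(z)+q\cdot\Big(\one-\sum_iz_i\Big).
\]
Directly from the definitions,
\begin{equation}
\label{eq.weak}
F(x)\le L(x,q)\le D(q)\qquad\text{for feasible $x$ and $q\ge0$.}
\end{equation}

\begin{lemma}
\label{lem.transfer}
In either case, if $x$ is optimal and $F(x)$ is finite, then $(x,p)$ is balanced for exactly one $p$.
\end{lemma}

\begin{proof}
Regard the seller as participant $0$, holding the unsold bundle $x_0$, with $\phi_0\equiv0$.
Condition~2 fixes the rates, and then $\del_j\phi_i(x_i)=\del_jf_i(x_i)/r_i$ for each buyer. So $(x,p)$
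is balanced if and only if, for all $j$ and all $i=0,\ldots,n$,
\begin{equation}
\label{eq.bal}
\del_j\phi_i(x_i)\le p_j,\qquad\text{with equality if } x_{ij}>0 ;
\end{equation}
the case $i=0$ expresses $p\ge0$ and Condition~1. Every good is held by some participant, so the only
candidate is $p_j=\max_{0\le i\le n}\del_j\phi_i(x_i)$. If a holder of good $j$ had a derivative below this
maximum, passing a little of the good from her to a participant attaining the maximum would increase $F$.
Hence the candidate satisfies (\ref{eq.bal}).
\end{proof}

For the computational statement we assume that each $f_i$ can be evaluated at rational points, to within
$2^{-k}$, in time polynomial in $k$, the length of the point and the size of the instance. That size
includes $n$, $g$, the lengths of the $m_i$, and the numbers $|\log f_i(\one)|$. (The last are
automatically polynomial if the $f_i$ are evaluated exactly, as rationals, in polynomial time.)

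\begin{theorem}
\label{thm.main}
For Case~1 utility functions:
\begin{enumerate}
\item[(a)]
The equilibrium allocations are exactly the optimal solutions of (\ref{CP}). There is exactly one
equilibrium price vector $p$. It is the only minimizer of $D$, and $D(p)=\OPT$.
\item[(b)]
Given $0<\eps\le1$, a feasible $\hat x$ and prices $q\ge0$ with $D(q)-F(\hat x)\le\eps$ can be computed in
time polynomial in the size of the instance and $\log(1/\eps)$. In particular, both are within $\eps$ of
optimal in value.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Let $x$ be any optimal solution, and let $p$ be given by Lemma~\ref{lem.transfer}. By
Lemma~\ref{lem.rate}, $(x,p)$ is an equilibrium.

Conversely, let $(x',p')$ be any equilibrium, with rates $r_i'$. By $\log t\le t-1$, Condition~2 and
(\ref{eq.tangent}), every $z\ge0$ satisfies
\begin{equation}
\label{eq.gale}
\phi_i(z_i)-\phi_i(x_i')\ \le\ \frac{f_i(z_i)-f_i(x_i')}{r_i'}\ \le\ p'\cdot(z_i-x_i').
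\end{equation}
Summing over $i$ and using Condition~1 gives $D(p')\le F(x')$. By (\ref{eq.weak}), $x'$ is optimal, $p'$
minimizes $D$, and the minimum is $\OPT$.

Finally, let $q$ be any minimizer of $D$. Then both inequalities in (\ref{eq.weak}) are tight for $x$
and $q$. Tightness of the first is Condition~1. Tightness of the second says that $x$ maximizes
$L(\cdot,q)$ over $z\ge0$, and varying one coordinate at a time gives (\ref{eq.bal}) for the buyers, with
$q$ in place of $p$. So $(x,q)$ is balanced, and $q=p$ by Lemma~\ref{lem.transfer}. In particular $p'=p$.
\end{proof}

\subsection{Solving the program}

We use the following standard form of the ellipsoid method \cite[Section~4.3]{GLS}.

\begin{quote}
Let $P$ be a full-dimensional rational polytope given by inequalities. Let $h:P\to\R$ be convex and
$\Lambda$-Lipschitz, with $|h|\le\Lambda$, and given by an oracle that evaluates it at rational points to
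any requested precision. Then a rational point of $P$ at which $h$ is within $\eta$ of its minimum can be
found in oracle time polynomial in the encoding length of $P$, $\log\Lambda$ and $\log(1/\eta)$.
\end{quote}

It only remains to confine the variables to boxes on which this applies.

\begin{proof}[Proof of Theorem~\ref{thm.main}(b)]
Rescale money, and $\eps$ with it, so that $\sum_im_i=1$; we may still assume $\eps\le1$. Let $(x,p)$ be an
equilibrium. Taking $z=0$ in (\ref{eq.tangent}) gives $p\cdot x_i\le m_i$, so $p\cdot\one\le1$. Put
\[
\eta=\frac{\eps}{3g+6},\qquad K=[\eta/n,\,1/\eta]^{ng},\qquad Q=[\eta,2]^g,\qquad
D_K(q)=\max_{z\in K}L(z,q).
\]
By (\ref{eq.scale}), $0\le\del_j\phi_i(y)\le1/y_j$ whenever $y_j$ and $f_i(y)$ are positive, and
$f_i(z_i)/f_i(\one)\in[\eta/n,1/\eta]$ for $z\in K$. So on $K$ the concave function $F$ has partial
derivatives in $[0,n/\eta]$ and can be evaluated in polynomial time. The ellipsoid method therefore
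evaluates $D_K$ on $Q$ to any precision. Also, $D_K$ is convex and Lipschitz, being a maximum of affine
functions with slopes in $[-n/\eta,1]$. Use the method to find, each to within $\eta$, a maximizer
$\hat x$ of $F$ over the feasible points of $K$ and a minimizer $q$ of $D_K$ over $Q$.

To bound the error, take any $z\ge0$ with $F(z)$ finite and move it into $K$ in two steps. First lower every
coordinate exceeding $1/\eta$ to $1/\eta$. This does not decrease $L(z,q)$, since
$\del_j\phi_i\le\eta\le q_j$ along the way, and it leaves a feasible $z$ unchanged. Then replace each
$z_{ij}$ by $(1-\eta)z_{ij}+\eta/n$. This preserves feasibility, lowers $F$ by at most
$-\log(1-\eta)\le2\eta$ by (\ref{eq.scale}), and raises $q\cdot\sum_iz_i$ by at most $2g\eta$. Hence
\[
F(\hat x)\ge\OPT-3\eta\qquad\text{and}\qquad D(q)\le D_K(q)+(2g+2)\eta .
\]
Since $p+\eta\one\in Q$, we have $D_K(q)\le D(p+\eta\one)+\eta\le\OPT+(g+1)\eta$. Altogether,
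$D(q)-F(\hat x)\le(3g+6)\eta=\eps$.
\end{proof}

\subsection{Approximating prices coordinatewise}
\label{sec.dist}

The proof of Theorem~\ref{thm.main} is complete. This subsection treats a stricter meaning of accuracy,
namely distance to an exact solution. An algorithm that sees only approximate values of the utilities
cannot achieve it in polynomial time on all of Case~1, because it cannot detect the sign of a sufficiently
small $s\ne0$ in the following markets.
\begin{itemize}
\item
Two buyers with equal money have utilities $y_1+y_2$ and $y_1+(1+s)y_2$. The second buyer gets exactly
good~2 if $s>0$, and exactly good~1 if $s<0$.
\item
One buyer with one dollar has utility $\min\{2y,\,y+1+s\}$ for a single good, with the corner rounded off
within distance $|s|/2$. The price is $1$ if $s>0$, and $1/(2+s)$ if $s<0$.
\end{itemize}
For prices, the obstacle disappears once a modulus of continuity for the gradients is known.

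\begin{proposition}
\label{prop.dist}
In Case~1, let $\sum_im_i=1$, $0<\eps\le1$ and $0<t\le\eps\min_im_i/4$. Suppose that each $\del_jf_i$
changes by at most $\eps f_i(\one)$ between points of $[0,2]^g$ at distance at most $t$. If $q\ge0$ and
$D(q)\le\OPT+\eps t$, then $|q_j-p_j|\le3\eps$ for all $j$.
\end{proposition}

\begin{proof}
Utilities are nondecreasing, so some optimal $x$ leaves nothing unsold. Fix $j$, and a buyer $i$ with
$x_{ij}\ge1/n\ge t$. Taking $z=\one$ in (\ref{eq.tangent}), and recalling that $p\cdot x_k\le m_k$, gives
$f_i(\one)\le r_i(m_i+\sum_{k\ne i}p\cdot x_k)\le r_i$. Let $\tau=\pm t$ and $u=\tau p_j-\eps t$, so that
$|u|\le2t\le m_i/2$. By the mean value theorem, $f_i(x_i+\tau e_j)\ge r_i(m_i+u)$. Evaluate $L(\cdot,q)$ at
$x$ with $x_{ij}$ shifted by $\tau$, and use $\log(1+v)\ge v-v^2$ for $|v|\le1/2$:
\[
\eps t\ \ge\ D(q)-F(x)\ \ge\ m_i\log(1+u/m_i)-\tau q_j\ \ge\ \tau(p_j-q_j)-\eps t-4t^2/m_i .
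\]
As $4t^2/m_i\le\eps t$, the two signs of $\tau$ give the claim.
\end{proof}

For instance, if the gradients are Lipschitz on $[0,2]^g$ with a constant given in the input, then
$\log(1/t)$ can be taken polynomial. Theorem~\ref{thm.main}(b) then finds every price to any accuracy in
polynomial time.

\section{The Limits of the Theorem}
\label{sec.ex}

\subsection{All three assertions fail for Case 2 utility functions}

In Case~2, the prices that \cite{V} attaches to an optimal solution are its KKT multipliers, that is, the
prices of Lemma~\ref{lem.transfer}.

\begin{theorem}
For Case~2 utility functions:
\begin{enumerate}
\item[(a)] An optimal solution of (\ref{CP}) and its prices need not form an equilibrium.
\item[(b)] Different optimal solutions can have different prices.
\item[(c)] It is NP-hard to find a feasible $x$ with $F(x)\ge\OPT-1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
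Every buyer below has one dollar.

(a) Take one buyer with $f(y)=y_1y_2$. The optimum is $(1,1)$, with $p=(1,1)$ and $r=1$. The middleman pays
two dollars and collects one, so he makes a loss however that term is read. Moreover $r$ is not
$r^*$, since $(s,s)\in S(s)$ gives $U(s)\ge s^2>s$ for every $s>1$.

(b) Take one good and two buyers, with $f_1(y)=y$ and
\[
f_2(y)=\begin{cases}4y & \text{if } y\le1/2,\\ 1/(1-y) & \text{if } 1/2\le y\le2/3,\\
9y-3 & \text{if } y\ge2/3.\end{cases}
\]
The two lines are tangents of the convex function $1/(1-y)$. So $f_2$ is continuously differentiable, and
$(1-y)f_2(y)\le1$ on $[0,1]$. Both utilities are strictly increasing, hence quasiconcave and non-satiated.
Every division $(1-y,y)$ with $1/2\le y\le2/3$ is therefore optimal. Its price is
$\phi_1'(1-y)=1/(1-y)$, which ranges over $[2,3]$.

(c) We adapt the familiar reduction from independent set to single-minded bidders \cite{LOS}. Take a graph
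without isolated vertices, with independence number $\alpha$. The goods are its edges, and each vertex $v$
is a buyer with
\[
f_v(y)=1+\prod_{e\ni v}y_e^2 .
\]
This is an increasing function of a geometric mean, so it is quasiconcave; it is also smooth and
non-satiated. (The model does not require $f_v(0)=0$.)

Given a feasible $x$, assign the edges independently, edge $e$ going to its endpoint $v$ with probability
$x_{ve}$ and to nobody with the remaining probability. Vertex $v$ receives all its edges with probability
$t_v=\prod_{e\ni v}x_{ve}$. The vertices that do so form an independent set, so $\sum_vt_v\le\alpha$. The
function $\log(1+t^2)$ is convex on $[0,1]$, hence at most $t\log2$ there, and so $F(x)\le\alpha\log2$.
Equality is attained by giving the vertices of a maximum independent set all their edges. Thus
$\OPT=\alpha\log2$. Since $1/2<\log2$, a solution within $1/2$ of the optimum reveals $\alpha$.
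\end{proof}

\subsection{The other no-loss condition fails for Case 1 utility functions}
\label{sec.box}

Lemma~1 of \cite{V} expresses the absence of loss on a bundle $y$ as $\del_jf(z)\ge rp_j$ for every $j$ and
every $0\le z\le y$. This asks that no loss occur in {\em any} order of delivery. The program does not
guarantee it when goods are complements, even if only the goods actually bought are tested.

Take one buyer with one dollar and the concave utility $f(y)=\sqrt{(1+y_1)(1+y_2)}-1$. The optimum is
$y=(1,1)$, with $r=1$ and $p=(1/2,1/2)$. At $z=(1/2,0)$, however, $\del_1f(z)=1/\sqrt6<rp_1$. This is why
Condition~3 is stated as $x_i\in S_i(r_i)$, the property that the proof in \cite{V} establishes.

\end{document}
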